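\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}

\title{Tails and tail conditional expectations under limited independence: the mean relative error for $U$-statistics with non-negative kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a sum of non-negative terms, each depending on at most $d$ members of a $k$-wise independent family with arbitrary marginals, where $k\ge Cd^2\log(2d)$. We compare its tails with those of the fully independent model, wherever the latter are at least $\delta\le 1/2$. The relative error, capped at one and averaged over the thresholds in any interval $[0,t]$, is $O(d\log(1/\delta)/k)$. This order is optimal, and the averaging cannot be omitted in general. When the mean is finite, the same upper bound holds for tail conditional expectations. As an application, we obtain large deviation asymptotics for clique counts in sparse $k$-wise independent random graphs, when $k$ is much larger than the large deviation speed.
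\end{abstract}

\section{Prologue and main results}

Real random variables $X_1,\ldots,X_n$ are \emph{$k$-wise independent} if any $k$ or fewer of them are independent. In what follows $X=(X_1,\ldots,X_n)$ is such a family, and $Y=(Y_1,\ldots,Y_n)$ has independent coordinates with the same marginals. By a \emph{statistic of order $d$ with non-negative kernels} we mean a function
\begin{equation}\label{stat}
w(x)=\sum_{e\subset\{1,\ldots,n\},\ |e|\le d} w_e(x_e),\qquad x_e=(x_i)_{i\in e},
\end{equation}
where the $w_e$ are Borel functions with values in $[0,\infty)$. Examples include binomial random variables, polynomials with non-negative coefficients in non-negative variables, the number of copies (induced or not) of a fixed graph in a random graph, and the number of collisions of a hash function. We compare the tails of $W=w(X)$ with those of $Z=w(Y)$. The letters $c,C$ stand for positive absolute constants, whose values may change from line to line.

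Our starting point is the factorial moment bound of Schmidt, Siegel and Srinivasan \cite{SSS}. For integers $t$ with $np<t\le n$, it states that
\begin{equation}\label{sss}
\PP[\mathrm{Bin}(n,p)\ge t]\le p^{\ell}\binom{n}{\ell}\Big/\binom{t}{\ell},\qquad \ell=\Big\lceil\frac{t-np}{1-p}\Big\rceil .
\end{equation}
Pelekis \cite{Pelekis} used tail conditional expectations to obtain a lower bound of a similar shape. (Sharper two-sided estimates of binomial tails are in \cite{ZLH,ZS}.) Now (\ref{sss}) needs only $\ell$-wise independence, whereas the lower bound is proved under full independence. This suggests asking whether marginals of such low order already \emph{determine} the tail and the tail conditional expectation. One may ask the same about non-linear statistics, whose tails are usually unknown even in the independent model.

Earlier work on limited independence is mostly of two kinds. Moment estimates give upper bounds on tails, for sums \cite{SSS,Skorski} and for polynomials \cite{SS}. For sums of random signs, independence of order $\log(1/\delta)$ is necessary and sufficient for a Hoeffding-type bound of size $\delta$, by \cite{BS,SSS}. Such estimates do not compare the tail with its true independent value. Results of the second kind do make this comparison, but with an additive error which is polynomial in $1/k$ (see \cite{BGP,DGJSV,DKN,PTF}). They are therefore informative about a tail of size $\delta$ only when $k$ is a power of $1/\delta$. For Gaussian half-spaces, a relative error $\alpha$ was recently obtained in \cite{DIKL} from $O(\log^3(1/\delta)\,\alpha^{-2}\log^2(1/\alpha))$ moments. We know of no earlier relative error bound for the tails of general statistics of the form (\ref{stat}).

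For $t>0$ and $\delta\in(0,1/2]$, define the \emph{mean relative error}
\[
\Err_{t,\delta}(W,Z)=\frac1t\int_0^t\min\left\{1,\ \frac{\big|\PP[W\ge s]-\PP[Z\ge s]\big|}{\delta+\min\{\PP[Z\ge s],\PP[Z\le s]\}}\right\}ds .
\]
It measures upper and lower tails together, down to the level $\delta$. Our main result is the following.

\begin{theorem}\label{main}
Let $w$ be a statistic of order $d$ with non-negative kernels, and let $k\ge Cd^2\log(2d)$. Then, for all $t>0$ and $\delta\in(0,1/2]$,
\[
\Err_{t,\delta}(W,Z)\le \frac{Cd\log(1/\delta)}{k}.
\]
Furthermore, if $\EE Z<\infty$ and $\PP[Z\ge t]\ge\delta$, then
\[
\frac1t\int_0^t\min\left\{1,\ \left|\frac{\EE[W\mid W\ge s]}{\EE[Z\mid Z\ge s]}-1\right|\right\}ds\le\frac{Cd\log(1/\delta)}{k},
\]
where the integrand is taken to be $1$ when $\PP[W\ge s]=0$.
\end{theorem}

The bounds do not depend on $n$, on the marginals or on the kernels, and the first statement needs no moments. In Section \ref{compare} we show that the first bound has the optimal order in $d$, $\delta$ and $k$ simultaneously, as long as it is below $1$. We also show that exceptional thresholds exist: for $d=2$, a tail of size $\delta$ can vanish although $k$ is of order $\delta^{-2}$. Every threshold is covered once a small shift is allowed.

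\begin{corollary}\label{shift}
Let $w$ be a statistic of order $d$ with non-negative kernels, let $\varepsilon,\delta\in(0,1/2]$, and suppose that $k\ge Cd^2\log(2d)+Cd\,\varepsilon^{-1}\log(1/\delta)$. Then, for every $t>0$,
\begin{align*}
\tfrac12\,\PP[Z\ge(1+\varepsilon)t]-\delta&\le\PP[W\ge t]\le 2\,\PP[Z\ge(1-\varepsilon)t]+\delta,\\
\tfrac12\,\PP[Z\le(1-\varepsilon)t]-\delta&\le\PP[W\le t]\le 2\,\PP[Z\le(1+\varepsilon)t]+\delta .
\end{align*}
\end{corollary}

Up to these losses, every upper or lower bound on a tail of $Z$ passes to $W$, regardless of how it was proved. This applies, for instance, to the inequalities of Janson \cite{Janson} and of Kim and Vu \cite{KV}.

Exact large deviation rates are preserved as well. Fix $r\ge3$ and $u>0$. Let $W$ count the $r$-cliques in a random graph on $N$ vertices whose edges appear $k$-wise independently with probability $p$, a model studied in \cite{AN}. Suppose that $p\to0$ and $Np^{r-1}\to\infty$, and put $a_N=N^2p^{r-1}\log(1/p)$. If $k/a_N\to\infty$, then
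\begin{equation}\label{clique}
-\log\PP\big[W\ge(1+u)\EE W\big]=(1+o(1))\min\Big\{\frac{u^{2/r}}{2},\frac ur\Big\}\,a_N .
\end{equation}
For independent edges this is a theorem of Harel, Mousset and Samotij \cite{HMS}. The general case follows from Corollary \ref{shift} by taking $\delta=e^{-(1+u)a_N}$, letting $N\to\infty$, and then letting $\varepsilon\to0$. Here $k$ may be a vanishing fraction of the number of variables.

For counts in the Poisson range, neither averaging nor a shift is needed.

\begin{theorem}\label{counts}
Let $w$ be an integer valued statistic of order $d$ with non-negative kernels, and let $k\ge Cd^2\log(2d)$. Then
\[
\sum_{0\le j\le ck/d}\big|\PP[W=j]-\PP[Z=j]\big|\le e^{-ck/d}.
\]
\end{theorem}

The usual way to exploit $k$-wise independence is through the moments of $W$. These may be infinite, or dominated by values far beyond the threshold of interest. We use the Laplace transform instead. The first of our two steps shows that it is determined with exponential accuracy.

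\begin{theorem}\label{laplace}
Let $w$ be a statistic of order $d$ with non-negative kernels, and let $k\ge Cd^2\log(2d)$. Then, for every $\xi\ge0$,
\[
\big|\EE e^{-\xi W}-\EE e^{-\xi Z}\big|\le e^{-ck/d}.
\]
Furthermore, if $\EE Z<\infty$, then $\big|\EE [We^{-\xi W}]-\EE [Ze^{-\xi Z}]\big|\le e^{-ck/d}\,\EE Z$.
\end{theorem}

This is a statement about the probability that no local constraint is violated. The case $d=1$ goes back to \cite{EGLNV}. For uniformly distributed bits, estimates of this kind follow from the work of Bazzi \cite{Bazzi} and Razborov \cite{Razborov} on DNF formulas, combined with the sparsification of Gopalan, Meka and Reingold \cite{GMR}. We adapt their ideas to arbitrary marginals. Encoding the variables by bits would not suffice, because it increases $d$ without bound.

The second step converts Laplace transforms into \emph{relative} estimates of tails.

\begin{theorem}\label{tauber}
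Let $W,Z$ be any non-negative random variables, let $t>0$ and $\delta\in(0,1/2]$, and let $m$ be a positive integer. If $|\EE e^{-jW/t}-\EE e^{-jZ/t}|\le e^{-6m}$ for $j=1,\ldots,m$, then
\[
\Err_{t,\delta}(W,Z)\le\frac{C\log(1/\delta)}{m}.
\]
\end{theorem}

The additive case, $\delta=1/2$, belongs to classical Tauberian remainder theory (see \cite{Korevaar}). The point here is the logarithmic dependence on $\delta$, with no regularity assumption on the law of $Z$.

Theorems \ref{laplace} and \ref{tauber} are proved in Sections \ref{sec:lap} and \ref{sec:tau}. The remaining results are deduced in Section \ref{sec:main}.

\section{Proof of Theorem \ref{laplace}}\label{sec:lap}

Call $F$ an \emph{avoidance function} if it is a finite product of $\{0,1\}$-valued Borel functions, each depending on at most $d$ coordinates. Most of this section is spent on showing that, for $k\ge Cd^2\log(2d)$, every avoidance function satisfies
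\begin{equation}\label{avoid}
|\EE F(X)-\EE F(Y)|\le e^{-ck/d}.
\end{equation}

Since $X_e$ and $Y_e$ have the same law when $|e|\le d$, we can approximate each factor of $F$ by the indicator of a finite union of boxes, with arbitrarily small error under both laws. In proving (\ref{avoid}) we may therefore assume that each coordinate takes finitely many values, all with positive probability.

A \emph{pattern} $a$ is an assignment of values to $|a|\le d$ coordinates, regarded as a set of (coordinate, value) pairs. We write $a\subset x$ if $x$ agrees with $a$, and put $\pi(a)=\PP[a\subset Y]$. Every avoidance function is the indicator that $x$ contains no member of some family of forbidden patterns.

Let $F=\sum_SF_S$ be the Hoeffding decomposition with respect to the law of $Y$. Thus $F_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,F$, where $E_i$ averages over the $i$th coordinate. The $F_S$ are orthogonal, and $F_S$ depends only on the coordinates in $S$. Write $F^{\le r}=\sum_{|S|\le r}F_S$ and $F^{>r}=F-F^{\le r}$.

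We use the following consequence of H\aa stad's switching lemma, obtained by the method of Linial, Mansour and Nisan.

\begin{theorem}[see {\cite[Section 4.4]{ODonnell}}]\label{lmn}
If $f$ is an avoidance function on the uniform cube $\{0,1\}^n$, that is, a CNF formula of width $d$, then $\|f^{>r}\|_2^2\le Ce^{-cr/d}$ for every $r$.
\end{theorem}

\begin{lemma}\label{l2}
For arbitrary marginals, every avoidance function $F$, every pattern $a$ and every $r$,
\[
\EE\big[F^{>r}(Y)^2\mid a\subset Y\big]\le C\,9^de^{-cr/d}.
\]
\end{lemma}

\begin{proof}
Let $Y^0,Y^1$ be independent copies of $Y$. For $\omega\in\{0,1\}^n$ put $Y^\omega=(Y_i^{\omega_i})_i$ and $f(\omega)=F(Y^\omega)$. Given $Y^0$ and $Y^1$, this is an avoidance function on the cube. Flipping $\omega_i$ replaces the $i$th coordinate of $Y^\omega$ by an independent copy. Take $\omega$ uniform, obtain $\omega'$ by flipping each bit independently with probability $(1-\rho)/2$, and compute $\EE f(\omega)f(\omega')$ in two ways. This gives
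\[
\EE\sum_S\rho^{|S|}\|f_S\|_2^2=\sum_S\Big(\frac{1+\rho}{2}\Big)^{|S|}\|F_S\|_2^2
\]
for $\rho\in[0,1]$. Both sides are polynomials, so the identity holds for all $\rho$. By Theorem \ref{lmn} and summation by parts, the left side is at most $C$ for $\rho=1+c/d$, with $c$ small. Hence
\begin{equation}\label{tail}
\|F^{>r}\|_2^2\le Ce^{-cr/d}.
\end{equation}

Now let $e$ be the set of coordinates of $a$, and for $T\subset e$ let $D_T=\prod_{i\in T}(I-E_i)\prod_{i\in e\setminus T}E_i$. Then $F^{>r}=\sum_{T\subset e}(D_TF)^{>r-|T|}$, where the truncations on the right act on the coordinates outside $e$. When $x_e$ is fixed, $D_TF$ is a linear combination of avoidance functions of those coordinates, with coefficients whose absolute values sum to at most $2^{|T|}$. Since $\sum_T2^{|T|}\le3^d$, the lemma follows from (\ref{tail}) and the triangle inequality.
\end{proof}

The next lemma reduces the expected number of forbidden patterns that occur. It is a variant of the quasi-sunflower argument of \cite{GMR,Rossman}.

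\begin{lemma}\label{sparse}
Let $F$ be an avoidance function, let $L$ be a positive integer, and put $M=(40dL)^d$. There is a family $\mathcal G$ of patterns with $\sum_{a\in\mathcal G}\pi(a)\le M$ whose avoidance function $G$ satisfies
\[
G\le F\qquad\text{and}\qquad\EE F(Y)-\EE G(Y)\le M^2e^{-L}.
\]
\end{lemma}

\begin{proof}
Put $\tau_i=(3L)^{d-i}e^{-L}$, and call a pattern $a$ \emph{fatal} if $\EE[F(Y)\mid a\subset Y]\le\tau_{|a|}$. Let $\mathcal G$ consist of the inclusion-minimal fatal patterns. Forbidden patterns are fatal, so $G\le F$. Moreover,
\[
\EE F(Y)-\EE G(Y)\le\tau_0\sum_{a\in\mathcal G}\pi(a).
\]
Let $\mathcal G_j$ be the set of members of size $j$, and let $R=20dL$. It suffices to prove that $\sum_{a\in\mathcal G_j}\pi(a)\le R^j$ for every $j\le d$.

Suppose that this fails for some $j$. For patterns $b$ with $|b|\le j$ define
\[
\mu(b)=\sum_{a\in\mathcal G_j,\ a\supset b}\frac{\pi(a)}{\pi(b)},
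\]
and choose $b$ maximising $R^{|b|}\mu(b)$. The maximum is at least $\mu(\emptyset)>R^j$, while $\mu\le1$ on patterns of size $j$. Hence $b$ is a proper subpattern of a member of $\mathcal G_j$. We obtain a contradiction by showing that $b$ is fatal.

Condition on $b\subset Y$ for the rest of the proof. Put $h=j-|b|\ge1$ and $\mathcal H=\{a\setminus b: b\subset a\in\mathcal G_j\}$, and let $N$ count the members of $\mathcal H$ contained in $Y$. Colour the coordinates independently and uniformly with $L$ colours. Let $N_l$ count the members of $\mathcal H$ that are contained in $Y$ and have all their coordinates coloured $l$. Then $\theta:=\EE N_l=L^{-h}\mu(b)$. Grouping compatible pairs of patterns by their intersection $v$, and using $\mu(b\cup v)\le R^{-|v|}\mu(b)$, we find
\[
\EE N_l^2\le L^{-2h}\sum_{a\in\mathcal H}\pi(a)\sum_{v\subset a}L^{|v|}\mu(b\cup v)\le\theta^2\Big(1+\frac LR\Big)^h\le e^{1/20}\theta^2 .
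\]
Chebyshev's inequality gives $\PP[N_l<\theta/2]\le4(e^{1/20}-1)<1/e$.

We can therefore fix a colouring for which the average over $l$ of $\PP[N_l<\theta/2]$ is at most $1/e$. For a fixed colouring the $N_l$ are independent, and each is at most $N$. The inequality of arithmetic and geometric means yields $\PP[N<\theta/2]\le e^{-L}$.

The members of $\mathcal G_j$ are fatal, so $\EE[F(Y)N]\le\tau_j\mu(b)$. Consequently
\[
\EE[F(Y)\mid b\subset Y]\le e^{-L}+\frac{2\tau_j\mu(b)}{\theta}\le(1+2L^h)\tau_j\le\tau_{|b|}.
\]
Thus $b$ is fatal, as required.
\end{proof}

These two lemmas give one half of (\ref{avoid}).

\begin{lemma}\label{half}
If $k\ge Cd^2\log(2d)$, then every avoidance function satisfies $\EE F(X)\ge\EE F(Y)-e^{-ck/d}$.
\end{lemma}

\begin{proof}
Choose an absolute integer $C_1$ such that, for $L\ge d$ and $r=C_1dL$, the bound in Lemma \ref{l2} is at most $e^{-2L}$. Take $L=\lfloor k/(3C_1d)\rfloor$, so that $2r+d\le k$. Let $\mathcal G,G,M$ be as in Lemma \ref{sparse}. The assumption on $k$ ensures that $L\ge d$ and $3M^2\le e^{L/2}$.

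Let $N(x)$ count the members of $\mathcal G$ contained in $x$, put $g=G^{\le r}$, and define
\[
P=2g-g^2-e^{L}Ng^2-e^{-L}.
\]
Then $P\le G$ everywhere. Indeed, where $G=1$ we use $2g-g^2\le1$, and where $G=0$ we use $N\ge1$ and $2g-e^Lg^2\le e^{-L}$. Since $P$ is a sum of functions of at most $2r+d$ coordinates,
\[
\EE F(X)\ge\EE G(X)\ge\EE P(X)=\EE P(Y).
\]
Under the law of $Y$ we have $\EE g=\EE G$ and $\EE g^2\le\EE G^2=\EE G$, so $\EE(2g-g^2)\ge\EE G$. Also $g=-G^{>r}$ wherever a member of $\mathcal G$ occurs, so Lemma \ref{l2} gives $\EE[Ng^2]\le Me^{-2L}$. Hence
\[
\EE P(Y)\ge\EE G(Y)-(M+1)e^{-L}\ge\EE F(Y)-3M^2e^{-L}\ge \EE F(Y)-e^{-L/2}. \qedhere
\]
\end{proof}

For the other half we split according to the first forbidden pattern that occurs, as in \cite{Bazzi,Razborov}. The next lemma keeps the errors from accumulating. A related counting argument on the cube appears in \cite{LWZ}.

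\begin{lemma}\label{first}
Let $a_1,a_2,\ldots$ be a finite list of patterns. Let $q_j$ be the conditional probability, given $a_j\subset Y$, that $Y$ contains none of $a_1,\ldots,a_{j-1}$. Then $\sum_j\pi(a_j)\sqrt{q_j}\le2^d$.
\end{lemma}

\begin{proof}
Let $J_j$ be the set of coordinates not used by $a_j$. For $T\subset J_j$, let $q_j(T)$ be the probability that the partial assignment $a_j\cup Y_T$ contains none of $a_1,\ldots,a_{j-1}$. By independence, $q_j\le q_j(T)\,q_j(J_j\setminus T)$. So, for a uniformly random $T\subset J_j$,
\[
\EE\, q_j(T)=\tfrac12\,\EE\big[q_j(T)+q_j(J_j\setminus T)\big]\ge\sqrt{q_j}.
\]
Now let $S$ be a uniformly random subset of $\{1,\ldots,n\}$, independent of $Y$. The event that $a_j$ is the first pattern of the list contained in $Y_S$ has probability $2^{-|a_j|}\pi(a_j)\,\EE\, q_j(T)$. These events are disjoint, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{laplace}]
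We first complete the proof of (\ref{avoid}). List the forbidden patterns of $F$ as $a_1,a_2,\ldots$, so that $1-\EE F(Y)=\sum_j\pi(a_j)q_j$. Given $a_j\subset X$, the other coordinates are $(k-d)$-wise independent with unchanged marginals. Put $\eta=e^{-c(k-d)/d}$. By Lemma \ref{half}, the conditional probability that $X$ avoids $a_1,\ldots,a_{j-1}$ is at least $\max\{q_j-\eta,0\}\ge q_j-\sqrt{\eta q_j}$. Summing over $j$ and applying Lemma \ref{first}, we obtain
\[
1-\EE F(X)\ge1-\EE F(Y)-2^d\sqrt\eta .
\]
Since $k\ge Cd^2\log(2d)$, this and Lemma \ref{half} prove (\ref{avoid}).

Return to general marginals, and let $\zeta_e$ be independent standard exponential random variables. For each $x$,
\[
e^{-\xi w(x)}=\PP\big[\xi w_e(x_e)\le\zeta_e\text{ for all }e\big].
\]
So $e^{-\xi w}$ is an average of avoidance functions, and the first statement follows from (\ref{avoid}).

For the second statement, write
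\[
\EE[We^{-\xi W}]=\sum_e\EE\Big[w_e(X_e)\,\EE[e^{-\xi W}\mid X_e]\Big],
\]
and similarly for $Z$. For almost every value of $X_e$, the other coordinates are conditionally $(k-d)$-wise independent with unchanged marginals. Apply the first statement to each conditional expectation, sum over $e$, and adjust the constants.
\end{proof}

\section{Proof of Theorem \ref{tauber}}\label{sec:tau}

Let $\TT=\mathbb R/2\pi\mathbb Z$. For $x\in\TT$, let $|x|$ be its distance from $0$, and put $K(x)=\log|e^{ix}-1|$. We rely on three classical results.

\begin{theorem}[Chebyshev--Markov--Stieltjes, see {\cite[Section 2.5]{Akhiezer}}]\label{cms}
Let $\alpha,\beta$ be finite positive measures on $[0,1]$ with infinite supports and the same moments of orders $0,\ldots,2r$. If $p$ is a real polynomial of degree at most $r$ with $p(u_0)=1$, then $|\alpha([0,u_0])-\beta([0,u_0])|\le\int p^2\,d\beta$.
\end{theorem}

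\begin{theorem}[Gauss--Frostman, see {\cite[Sections I.1, I.4 and I.5]{ST}}]\label{frostman}
Let $\varphi$ be a continuous real function on $\TT$, and let $m>0$. There are a positive measure $\sigma$ of mass $m$ on $\TT$ and a constant $A$ such that $\psi(x)=A+\int K(x-y)\,d\sigma(y)$ is continuous, $\psi\le\varphi$ on $\TT$, and $\psi=\varphi$ on the support of $\sigma$.
\end{theorem}

\begin{theorem}[Kolmogorov, see {\cite[Chapter III]{Katznelson}}]\label{kolm}
Let $Hf$ be the conjugate function of $f\in L^1(\TT)$. For every $a>0$, the set $\{|Hf|\ge a\}$ has measure at most $C\|f\|_1/a$.
\end{theorem}

To get a relative error from Theorem \ref{cms}, we need polynomials that peak at a given point even after multiplication by a very uneven weight. The next lemma constructs them at most points, assuming only that the logarithm of the weight has bounded variation. Discretising an equilibrium measure is a standard technique (see \cite{ST}). The additional observation is that Theorem \ref{kolm} controls the gaps in its support.

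\begin{lemma}\label{peak}
Let $\varphi:\TT\to\mathbb R$ have total variation at most $\lambda$, and let $m$ be a positive integer. For every $x_0$ outside a set of measure at most $C\lambda/m$, there is a complex polynomial $q$ of degree at most $Cm$ such that $q(e^{ix_0})=1$ and
\[
|q(e^{ix})|\le\frac{C\,e^{\varphi(x)-\varphi(x_0)}}{1+m|x-x_0|}\qquad\text{for all }x\in\TT .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz minorant.} The function $\varphi_1(x)=\inf_y\{\varphi(y)+m|x-y|\}$ is $m$-Lipschitz, and $\varphi_1\le\varphi$. If $\varphi_1(x)<\varphi(x)$, then $x$ lies in a closed arc on which the variation of $\varphi$ exceeds $m$ times the length. By the Vitali covering lemma, the set $B_1$ of such points has measure at most $C\lambda/m$. We have $\varphi_1'=\varphi'$ almost everywhere outside $B_1$, and $|\varphi_1'|\le m$ almost everywhere. Hence $\|\varphi_1'\|_1\le C\lambda$.

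\emph{Step 2: a minorant which is a potential.} Apply Theorem \ref{frostman} to $\varphi_1$, obtaining $\sigma$ and $\psi$. Since $K''<0$ away from $0$, the function $\psi$ is concave on each arc complementary to the support of $\sigma$. It lies below $\varphi_1$ there and agrees with $\varphi_1$ at the endpoints. So on such an arc $\psi$ is $m$-Lipschitz, and its variation is at most that of $\varphi_1$. It follows that $\psi$ is $m$-Lipschitz on $\TT$ and that $\|\psi'\|_1\le C\lambda$.

Comparing Fourier coefficients by means of $K(x)=-\sum_{j\ge1}\cos(jx)/j$, we see that $\sigma$ has the density
\[
\rho=\frac{m}{2\pi}-\frac1\pi H\psi' .
\]
In particular $H\psi'=m/2$ almost everywhere on the complement $B_2$ of the support. By Theorem \ref{kolm}, $B_2$ has measure at most $C\lambda/m$.

\emph{Step 3: smoothing.} Let $\chi(x)=m\chi_0(mx)$, where $\chi_0$ is a fixed smooth probability density supported in $[-1,1]$. Put $\psi_2=\psi*\chi$ and $\rho_2=\rho*\chi$. Then $|\psi_2-\psi|\le1$, the density $\rho_2\ge0$ has mass $m$, and
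\[
\psi_2=A+K*\rho_2,\qquad \rho_2=\frac{m}{2\pi}-\frac1\pi H\psi_2'.
\]
By Theorem \ref{kolm}, the set $B_3=\{\rho_2>m\}$ has measure at most $C\lambda/m$. As $\chi'$ has integral zero, $|H\chi'(x)|\le Cm^2(1+m|x|)^{-2}$. Therefore $|\rho_2'|\le\|\psi'\|_\infty\|H\chi'\|_1\le Cm^2$.

Take $x_0\notin B_1\cup B_2\cup B_3$, and rotate so that $x_0=0$. Then $\psi(0)=\varphi(0)$, and for all $x$,
\begin{equation}\label{good}
\psi_2(x)-\psi_2(0)\le\varphi(x)-\varphi(0)+2,\qquad\rho_2(x)\le Cm(1+m|x|).
\end{equation}

\emph{Step 4: discretisation.} Choose $y_1,\ldots,y_m\in(0,2\pi)$ with $\int_0^{y_j}\rho_2=j-\frac12$. By (\ref{good}), $|y_j|\ge c_0/m$ for an absolute constant $c_0\in(0,1)$. The signed measure $\nu=\sum_j\delta_{y_j}-\rho_2(y)\,dy$ has mass zero, and its distribution function is bounded by $1/2$. Integration by parts shows that, for Lipschitz $f$, the quantity $|\int f\,d\nu|$ is at most the total variation of $f$. With $q_0(z)=\prod_j(z-e^{iy_j})$ we have
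\begin{equation}\label{disc}
\log\Big|\frac{q_0(e^{ix})}{q_0(1)}\Big|=\psi_2(x)-\psi_2(0)+\int\big(K(y-x)-K(y)\big)\,d\nu(y).
\end{equation}

Fix $x$, and put $D=2+m|x|$ and $h=c_0/(mD)$. Let $K_h(y)=K(\max\{|y|,h\})$, so that $K_h\ge K$ and $\int(K_h-K)\le2h$. Since $\rho_2\le CmD$ within distance $h$ of $x$, and since $|y_j|\ge h$ for all $j$,
\[
\int K(y-x)\,d\nu(y)\le\int K_h(y-x)\,d\nu(y)+C,\qquad\int K\,d\nu\ge\int K_h\,d\nu .
\]
The integral in (\ref{disc}) is thus at most $C$ plus the total variation of $f(y)=K_h(y-x)-K_h(y)$.

On $\{|y|\le2D/m\}$ this variation is at most $4\log(3D/(mh))\le C\log D$, because $|K'(y)|\le1/|y|$. Elsewhere $|x|\le|y|/2$, so $|f'(y)|\le C|x|/|y|^2$ and the variation is at most $C$. By (\ref{good}) and (\ref{disc}), there is an absolute positive integer $C_2$ such that
\[
|q_0(e^{ix})/q_0(1)|\le D^{C_2}e^{\varphi(x)-\varphi(0)}.
\]
The polynomial $b(z)=(1+z+\cdots+z^{m-1})/m$ satisfies $b(1)=1$ and $|b(e^{ix})|\le C/D$. Hence $q=b^{C_2+1}q_0/q_0(1)$ has the required properties.
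\end{proof}

We also need a crude bound on coefficients.

\begin{lemma}\label{coef}
If a polynomial of degree at most $m$ is bounded by $1$ in absolute value on $[0,1]$, then the absolute values of its coefficients sum to at most $3\cdot6^m$.
\end{lemma}

\begin{proof}
In its expansion in the shifted Chebyshev polynomials $T_j(2u-1)$, each coefficient has absolute value at most $2$. The coefficients of $T_j(2u-1)$ alternate in sign, so their absolute values sum to $|T_j(-3)|\le6^j$. Summing over $j\le m$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tauber}]
Put $\lambda=\log(1/\delta)$. Since $\Err_{t,\delta}\le1$, we may assume that $m$ exceeds a large constant and that $\lambda\le m/2$. The random variables $U=e^{-W/t}$ and $V=e^{-Z/t}$ lie in $[0,1]$, and their first $m$ moments differ by at most $e^{-6m}$.

We first make the moments agree exactly. Let $P_j$ be the Legendre polynomials on $[0,1]$, so that $|P_j|\le1$ and $\int_0^1P_j^2=1/(2j+1)$. Put
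\[
g(u)=\sum_{j=0}^m(2j+1)\big(\EE P_j(U)-\EE P_j(V)\big)P_j(u).
\]
By Lemma \ref{coef}, $|g|\le3(m+1)^26^me^{-6m}\le e^{-m}$ on $[0,1]$. Let $\alpha$ be the law of $U$ plus $(2e^{-m}-g(u))\,du$, and let $\beta$ be the law of $V$ plus $2e^{-m}\,du$. These positive measures on $[0,1]$ have infinite supports and the same moments of orders $0,\ldots,m$.

Let $Q(u)=\delta+\min\{\PP[V\le u],\PP[V\ge u]\}$. Each of these two probabilities, evaluated at $u=V$, stochastically dominates a uniform random variable on $[0,1]$. Hence
\begin{equation}\label{hazard}
\int\frac{d\beta}{Q}\le2\log\Big(1+\frac1\delta\Big)+\frac{2e^{-m}}{\delta}\le C\lambda .
\end{equation}

Write $u=(1+\cos x)/2$ and $\varphi(x)=-\frac14\log Q(u)$. The function $Q$ is unimodal with values in $[\delta,3/2]$, so the even function $\varphi$ has total variation at most $C\lambda$. Apply Lemma \ref{peak} with $\lfloor cm\rfloor$ in place of $m$, where $c$ is so small that $q$ has degree at most $m/2$.

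Let $x_0\in[0,\pi]$ lie outside the exceptional set, and let $u_0$ be the corresponding value of $u$. The even trigonometric polynomial $|q(e^{ix})|^2+|q(e^{-ix})|^2$ is a real polynomial in $u$ of degree at most $m/2$, and its value at $u_0$ is at least $1$. Dividing by this value gives a polynomial $p$ with $p(u_0)=1$ and
\[
p(u)^2\le\frac{Q(u_0)}{Q(u)}\cdot\frac{C}{(1+m|x-x_0|)^4},\qquad x\in[0,\pi].
\]
Here we used that $|x+x_0|\ge|x-x_0|$ on $\TT$ when $x,x_0\in[0,\pi]$. Theorem \ref{cms} now yields
\[
\frac{|\PP[U\le u_0]-\PP[V\le u_0]|}{Q(u_0)}\le\frac{e^{-m}}{\delta}+C\int\frac{1}{(1+m|x(u)-x_0|)^4}\,\frac{d\beta(u)}{Q(u)},
\]
where $x(u)=\arccos(2u-1)$. By (\ref{hazard}), the integral of the right side over $x_0\in[0,\pi]$ is at most $C\lambda/m$. The exceptional set also has measure at most $C\lambda/m$, and $|du/dx|\le1/2$. Therefore
\[
\int_0^1\min\Big\{1,\frac{|\PP[U\le u]-\PP[V\le u]|}{Q(u)}\Big\}\,du\le\frac{C\lambda}{m}.
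\]
Finally, substitute $u=e^{-s/t}$, and note that $ds/t\le e\,|du|$ for $s\in[0,t]$.
\end{proof}

\section{Proofs of Theorem \ref{main}, Corollary \ref{shift} and Theorem \ref{counts}}\label{sec:main}

In this section $m=\lfloor ck/(6d)\rfloor$, where $c$ is the constant of Theorem \ref{laplace}. Then $e^{-ck/d}\le e^{-6m}$, and the assumption on $k$ makes $m$ larger than any prescribed absolute constant.

\begin{proof}[Proof of Theorem \ref{main}]
The first statement follows by combining Theorems \ref{laplace} and \ref{tauber}.

For the second, we write the tail conditional expectation as a ratio of two tails, as is done for the binomial distribution in \cite[Lemma 2.2]{Pelekis}. We have $\EE W=\EE Z\in(0,\infty)$. Let $W^*$ have the size-biased law $\PP[W^*\in A]=\EE[W\mathbf 1_{W\in A}]/\EE W$, and define $Z^*$ likewise. Then
\[
\frac{\EE[W\mid W\ge s]}{\EE[Z\mid Z\ge s]}=\frac{a(s)}{b(s)},\qquad\text{where}\quad a(s)=\frac{\PP[W^*\ge s]}{\PP[Z^*\ge s]},\quad b(s)=\frac{\PP[W\ge s]}{\PP[Z\ge s]} .
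\]
By the second statement of Theorem \ref{laplace}, the pair $W^*,Z^*$ also satisfies the hypothesis of Theorem \ref{tauber}. For $s\le t$ we have $\PP[Z^*\ge s]\ge\PP[Z\ge s]\ge\delta$. Hence both $\min\{1,|a-1|\}$ and $\min\{1,|b-1|\}$ have mean at most $C\log(1/\delta)/m$ over $[0,t]$. It remains to use
\[
\min\{1,|a/b-1|\}\le2\min\{1,|a-1|\}+2\min\{1,|b-1|\}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{shift}]
Apply Theorem \ref{main} on $[0,2t]$. The thresholds at which the integrand of $\Err_{2t,\delta}$ exceeds $1/2$ form a set of measure less than $\varepsilon t$. So there are $s_1\in[(1-\varepsilon)t,t]$ and $s_2\in[t,(1+\varepsilon)t]$, which are not atoms of $W$ or $Z$, such that
\[
|\PP[W\ge s_i]-\PP[Z\ge s_i]|\le\tfrac12\big(\delta+\min\{\PP[Z\ge s_i],\PP[Z\le s_i]\}\big),\qquad i=1,2.
\]
The four inequalities follow from the monotonicity of the tails.
\end{proof}

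\begin{proof}[Proof of Theorem \ref{counts}]
Put $\Delta_j=\PP[W=j]-\PP[Z=j]$, so that $\sum_j|\Delta_j|\le2$. Theorem \ref{laplace} gives $|\sum_j\Delta_jz^j|\le e^{-6m}$ for $z\in[0,1]$. Hence, for $u\in[0,1]$,
\[
\Big|\sum_{j\le m}\Delta_j(u/100)^j\Big|\le e^{-6m}+2\cdot100^{-m}\le3\cdot100^{-m}.
\]
By Lemma \ref{coef}, $\sum_{j\le m}|\Delta_j|100^{-j}\le9\cdot6^m100^{-m}$. Therefore $\sum_{j\le m/2}|\Delta_j|\le9\,(3/5)^m$, which proves the theorem after adjusting $c$.
\end{proof}

\section{Comparisons}\label{compare}

We compare the first statement of Theorem \ref{main} with two examples, and then with the factorial moment bound. Both examples use bits of prescribed parity, as does the treatment of the majority function in \cite{BGP}.

\textbf{The order of the bound is optimal.} Let $k\ge Cd$, $N=\lfloor k/d\rfloor+1$ and $n=Nd$. Let $X$ be uniform on the points of $\{0,1\}^n$ with even sum. Its coordinates are $(n-1)$-wise independent, and hence $k$-wise independent. Split them into $N$ blocks of size $d$, and let $w$ count the blocks with odd sum. Then $Z$ is $\mathrm{Bin}(N,1/2)$, and $W$ has the law of $Z$ conditioned to be even. For $1\le j\le N$, two telescoping sums give
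\[
\big|\PP[W\ge j]-\PP[Z\ge j]\big|=2^{-N}\binom{N-1}{j-1}=\PP[Z\ge j]\cdot\frac{2\,\EE[Z\mid Z\ge j]-N}{N}.
\]
Thus the relative error is given exactly by a binomial tail conditional expectation, and it is at least $(2j-N)/N$.

Let $\lambda=\min\{\log(1/\delta),N\}$, and let $\Phi$ be the standard normal distribution function. For $0<j-N/2\le\sqrt{N\lambda}/4$, the inequality of Zubkov and Serov \cite{ZS} implies
\[
\PP[Z\ge j]\ge1-\Phi\Big(\sqrt{8/N}\,(j-N/2)\Big)\ge ce^{-\lambda}\ge c\delta .
\]
For these $j$, the integrand of $\Err_{N,\delta}$ is at least $c(2j-N)/N$ on $(j-1,j]$. Summing over $j$, we obtain
\[
\Err_{N,\delta}(W,Z)\ge\frac{c\lambda}{N}\ge c\min\Big\{1,\frac{d\log(1/\delta)}{k}\Big\}.
\]

\textbf{Exceptional thresholds exist.} Let $n$ be even, and let $X$ be uniform on the points of $\{0,1\}^n$ whose sum $S$ differs in parity from $n/2$. Let $w$ count the pairs $i<j$ with $x_i\ne x_j$, so that $d=2$ and $W=S(n-S)$. Then
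\[
\PP[W\ge n^2/4]=0,\qquad\PP[Z\ge n^2/4]=2^{-n}\binom{n}{n/2}\ge\frac{1}{\sqrt{2n}},
\]
although $k=n-1$. So the bound of Theorem \ref{main} does not hold at each individual threshold.

\textbf{The factorial moment bound.} Let $Z$ be $\mathrm{Bin}(n,p)$ with $p\le1/2$, and let $t=(1+\gamma)np$, where $(np)^{-1/2}\le\gamma\le1/2$. The logarithm of the reciprocal of the tail has order $\gamma^2np$. With $\varepsilon$ a small multiple of $\gamma$, Corollary \ref{shift} asks for $k$ of order $\gamma np$, which is the order of $\ell$ in (\ref{sss}). Up to a constant factor, the independence used by the factorial moment bound therefore yields two-sided estimates.

Our shifts are measured relative to the threshold rather than the standard deviation. When $\gamma$ is small and only an upper bound for a sum is wanted, the central moment estimates of \cite{SSS,Skorski} need less independence.

\end{document}
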